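\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fid}{\mathbf{fid}}
\newcommand{\lpn}{f_{\theta,\alpha}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\setlist[enumerate]{label=\normalfont(\roman*),leftmargin=2.5em}

\title{Plug-and-Play Methods Converge Linearly After a Random Shift of the Biases: Rates by Architectural Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Proximal Networks (LPNs) are denoisers whose architecture makes them exact proximal operators. Pritchard and Parhi proved that Plug-and-Play proximal gradient descent with an LPN converges to a critical point when the objective has the Kurdyka--\L ojasiewicz (KL) property, at a rate $\mathcal O(1/K)$ whose constant depends on the trajectory. We show that the architecture also controls the rate. Our main result is that, for convex data-fidelity terms, one arbitrarily small random shift of the biases makes the same algorithm converge linearly from every initial point, with no KL assumption. The rate is explicit and does not depend on the depth, the width, the activation, or the forward operator. It deteriorates exponentially with the dimension, and we give a matching lower bound. For smooth or definable activations and $C^2$ data-fidelity terms, almost every initial point then leads to a strict local minimizer. Without any shift, we prove an $\mathcal O(1/K)$ rate for definable activations and a linear rate for ReLU, both uniform over the weights.
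\end{abstract}

\section{Introduction}
In a linear inverse problem, a signal $\bar x\in\R^n$ must be estimated from a noisy observation $y\approx A\bar x$. A standard estimator minimizes a \emph{regularized objective}
\begin{equation}\label{eq:objective}
F(x)\coloneqq\eta\,\fid(x)+\varphi(x).
\end{equation}
Here $\fid$ is a \emph{data-fidelity term}, most often $\frac12\|Ax-y\|^2$, the \emph{regularizer} $\varphi$ encodes prior knowledge, and $\eta>0$. In this work, $\varphi$ is the regularizer implicit in a trained denoiser. We ask how quickly a critical point of \eqref{eq:objective} is reached when nothing is known about how the denoiser was trained.

\subsection{Plug-and-Play Methods}
Plug-and-Play (PnP) methods~\cite{VBW} run a proximal algorithm with a denoiser in place of the proximal operator. A Learned Proximal Network (LPN) $\lpn$, introduced in~\cite{FBS}, is a subgradient of a strongly convex neural network, and is therefore the proximal operator of some $\varphi$~\cite{GN}. With this denoiser, proximal gradient descent (PGD) reads
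\begin{equation}\label{eq:pgd}\tag{LPN-PGD}
x_{k+1}\coloneqq\lpn\bigl(x_k-\eta\nabla\fid(x_k)\bigr).
\end{equation}
Suppose that $\nabla\fid$ is $L$-Lipschitz and $\eta<1/L$. Pritchard and Parhi~\cite[Proposition 4.4]{PP} show that the steps of \eqref{eq:pgd} are square summable. If $F$ has the Kurdyka--\L ojasiewicz (KL) property, they show that the iterates have finite length and converge to a critical point. These two conclusions give the rates $\mathcal O(K^{-1/2})$ and $\mathcal O(K^{-1})$ for $\min_{k\le K}\|\nabla F(x_k)\|$~\cite[Remark 4.3]{PP}.

The constant in the second rate is the length of the trajectory, which the theorem does not estimate. Convergence is thus independent of training, but its speed might not be. Moreover, both rates are sublinear, and the limit may be a saddle point.

\subsection{Existing Methods}
Other analyses of PnP with proximal denoisers~\cite{FBS,HCLP,PBP} also obtain convergence of the iterates from the KL framework of~\cite{ABS} and its extensions. The main concern of~\cite{HCLP,PBP} is to enlarge the admissible range of $\eta$. The KL framework gives asymptotic rates when the KL exponent is known~\cite{AB}, but the exponent and the constants depend on the trained weights. Linear rates for PnP are available under Lipschitz conditions on the denoiser, combined with strong or restricted strong convexity of $\fid$~\cite{Ryu,Liu}. An LPN need not even be continuous.

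A second line of work studies typical problems. Almost every linear perturbation of a lower-$C^2$ function satisfies strict complementarity~\cite{DL}, and almost every linear perturbation of a semialgebraic function has finitely many well-behaved critical points~\cite{DIL}. Building on~\cite{DIL,Lee}, Davis and Drusvyatskiy~\cite{DD} show that damped proximal methods with Lipschitz proximal maps then converge to local minimizers from almost every initial point. These results are qualitative. They do not bound the number of iterations. In the PnP literature, escape from saddle points has been proved for a method that injects noise at every step~\cite{Park}. A quantitative result in the spirit of smoothed analysis~\cite{ST} is that of Cortild and Cartis~\cite{CC}, who obtain a logarithmic dependence on the accuracy for gradient descent on smooth convex functions under a random quadratic perturbation. Our objectives are nonconvex, both before and after the perturbation.

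Two ideas that we use come from tame geometry. Yomdin~\cite{Yomdin} made Sard's theorem quantitative by covering the near-critical values of a function. The length of a gradient trajectory can be bounded by comparison with a \emph{valley line} (talweg)~\cite{Kurdyka,DK,BDLM}; see also~\cite{Josz} for the gradient method with small steps on a fixed definable function.

\subsection{Contributions}
We keep the algorithm and the step-size condition of~\cite{PP}. In our non-asymptotic bounds, the weights enter only through a bound $\ell$ on the size of $\lpn(u)-\alpha u$, where $\alpha\in(0,1)$ is the strong convexity modulus of the LPN. We never use a Lipschitz constant of the denoiser.

\paragraph{A global linear rate without the KL property}
Our main result is Proposition~\ref{prop:main}. Let $\fid$ be convex, and shift the biases once, so as to translate the input of the convex network by a uniform random vector of norm less than $\rho$. With probability at least $1-\delta$, for all initial points and all $K$ simultaneously, the objective $F$ of the shifted network satisfies
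\[
\min_{k\le K}\|\nabla F(x_k)\|\le\frac{2R_0}{\alpha}\,2^{-\lfloor\delta K/(64\kappa^n)\rfloor},
\qquad
\kappa\coloneqq\frac{12}{1-\alpha}+\frac{6\ell}{\alpha(1-\alpha)^2\rho},
\]
where $R_0$ is the explicit radius in \eqref{eq:R0}. The iterates themselves converge linearly. The key step is to control the near-critical points at all scales at once by a Hardy--Littlewood maximal function. Corollary~\ref{cor:tilt} leaves the network untouched, perturbs the data instead, and allows nonconvex $\fid$.

\paragraph{Uniform rates for every choice of weights}
With no perturbation, Proposition~\ref{prop:uniform} bounds the length of every trajectory, and hence the constant in the $\mathcal O(1/K)$ rate, uniformly over the weights and the data. It applies in every case where~\cite{PP} verifies the KL property. For ReLU networks and convex $\fid$, Proposition~\ref{prop:relu} gives a linear rate for all weights, with asymptotic ratio $\alpha$.

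\paragraph{Local minimizers and inexact steps}
For almost every shift, the limit is a strict local minimizer from almost every initial point, under mild regularity and without damping (Proposition~\ref{prop:minimizers}). For almost every shift, the scaled algorithm of~\cite{PP} also converges whenever its inner residuals tend to zero (Proposition~\ref{prop:scaled}). The analysis in~\cite{PP} requires residuals of order $k^{-p}$ with $p>3/2$.

\paragraph{Matching examples}
Section~\ref{section:examples} shows that the dependence of the linear rate on $\delta$ and on $(\ell/\rho)^n$ is optimal up to a factor $C_\alpha^n$. It also shows that the uniform rate $1/K$ is optimal, and that the exceptional shifts cannot be removed.

\section{Preliminaries}
We write $B(x,r)$ for the open Euclidean ball, $\vol$ for Lebesgue measure, and $\omega_n\coloneqq\vol B(0,1)$. A function is \emph{$\Lambda$-smooth} if its gradient is $\Lambda$-Lipschitz. The difference of two convex $\Lambda$-smooth functions is $\Lambda$-smooth. The following three lemmas collect the classical results that we use.

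\begin{lemma}[{Convex analysis; \cite[Theorems 4.20, 5.8, and 5.26]{Beck}}]\label{lem:convex}
If $\Psi:\R^n\to\R$ is $\alpha$-strongly convex, then its conjugate $\Psi^*$ is convex and $1/\alpha$-smooth, and $x\in\partial\Psi(u)$ if and only if $u=\nabla\Psi^*(x)$. Every convex $1/\alpha$-smooth function $G$ satisfies
\begin{equation}\label{eq:cocoercive}
G(x)\ge G(x')+\langle\nabla G(x'),x-x'\rangle+\frac\alpha2\|\nabla G(x)-\nabla G(x')\|^2.
\end{equation}
\end{lemma}

\begin{lemma}[{Measure theory; \cite[Theorem 7.4]{Rudin}, \cite[Chapters 2 and 3]{EG}}]\label{lem:measure}
\leavevmode
\begin{enumerate}
\item For a finite Borel measure $\nu$ on $\R^n$, let $\mathcal M\nu(t)\coloneqq\sup_{s>0}\nu(B(t,s))/(\omega_ns^n)$. Then $\vol\{\mathcal M\nu>\lambda\}\le3^n\nu(\R^n)/\lambda$ for all $\lambda>0$.
\item A Lipschitz map $\tau:\R^n\to\R^n$ sends null sets to null sets. For almost every $t$, it is differentiable with invertible derivative at every point of $\tau^{-1}(t)$.
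\end{enumerate}
\end{lemma}

Part (ii) combines Rademacher's theorem with the area formula. Throughout, \emph{definable} means definable in one fixed o-minimal structure on the real field. For example, $\R_{\mathrm{an},\exp}$ contains all activations and data-fidelity terms covered by~\cite[Proposition 3.4]{PP}. Any set described by a first-order formula in definable functions is definable. In particular, conjugates and gradients of a definable family of functions form definable families.

\begin{lemma}[{Definable choice and cell decomposition; \cite[Chapters 6 and 7]{vdD}}]\label{lem:tame}
\leavevmode
\begin{enumerate}
\item Let $\Gamma\subset\R^q\times\R\times\R^n$ be definable. There is an integer $C_0$ with the following property. For every $\xi\in\R^q$, there is a map $\zeta$, defined on the set of $r$ for which $\{x:(\xi,r,x)\in\Gamma\}$ is nonempty, such that $(\xi,r,\zeta(r))\in\Gamma$. Up to finitely many points, its domain is a union of at most $C_0$ open intervals, on each of which $\zeta$ is $C^1$ and has monotone coordinates.
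\item A definable function on $\R^n$ is $C^2$ outside a closed null set.
\end{enumerate}
\end{lemma}

\section{Learned Proximal Networks (LPNs)}
We use the class of networks considered in~\cite{PP}.

\begin{definition}[Learned Proximal Network]\label{def:lpn}
An \emph{input convex neural network} (ICNN)~\cite{AXK} is the scalar output $\psi(x)\coloneqq z_D$ of a recursion
\[
z_{i+1}\coloneqq\sigma(W_iz_i+H_ix+b_i),\qquad i=0,\dots,D-1,\qquad z_0\coloneqq0,
\]
where the $W_i$ have nonnegative entries and the activation $\sigma$ is convex, nondecreasing, and Lipschitz. Its parameters are $\theta=\{W_i,H_i,b_i\}$. Given $0<\alpha<1$, put
\[
\Psi\coloneqq\psi+\frac\alpha2\|\cdot\|^2,\qquad\varphi\coloneqq\Psi^*-\frac12\|\cdot\|^2.
\]
An \emph{LPN} with \emph{potential} $\Psi$ and \emph{implicit regularizer} $\varphi$ is any map $\lpn$ with $\lpn(u)\in\partial\Psi(u)=\prox_\varphi(u)$ for all $u$.
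\end{definition}

The function $\psi$ is convex and Lipschitz~\cite[Section 3]{PP}. We let $\ell$ be a Lipschitz constant of $\psi$, so that $\|\lpn(u)-\alpha u\|\le\ell$.

\begin{definition}[Bias shift]
The \emph{shift} of an LPN by $t\in\R^n$ is obtained by replacing each bias $b_i$ with $b_i+H_it$. Its ICNN is $\psi(\cdot+t)$. We denote its potential, regularizer, and objective by $\Psi_t$, $\varphi_t$, and $F_t$.
\end{definition}

A shift does not change the architecture, the weight matrices, $\alpha$, or $\ell$. If an implementation ties the biases across pixels, one can instead add $t$ to the input of $\psi$. We next describe how a shift acts on the regularizer.

\begin{lemma}\label{lem:structure}
There is an $\ell$-Lipschitz and $1$-smooth function $E$ such that, for all $x,t\in\R^n$,
\begin{equation}\label{eq:structure}
\alpha\varphi_t(x)=\frac{1-\alpha}2\|x\|^2-E(x+\alpha t).
\end{equation}
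In particular, $|F_t-F|\le\ell\|t\|$ and $\|\nabla F_t-\nabla F\|\le\|t\|$ everywhere.
\end{lemma}

\begin{proof}
Let $E(x)\coloneqq\min_w\{\alpha\psi((x-w)/\alpha)+\frac12\|w\|^2\}$. As a minimum of $\ell$-Lipschitz functions of $x$, it is $\ell$-Lipschitz. Substituting $w=x-\alpha v$ gives $E=\frac12\|\cdot\|^2-\alpha\Psi^*$, a difference of convex $1$-smooth functions. This proves \eqref{eq:structure} for $t=0$. Replacing $\psi$ by $\psi(\cdot+t)$ in the definition of $E$ replaces $E(x)$ by $E(x+\alpha t)$.
\end{proof}

\section{Convergence Analysis of LPN Algorithms}
We begin with general tools. Let $F$ be $\Lambda$-smooth, let $\{x_k\}_{k\ge0}$ be a sequence, and write $g_k\coloneqq\|\nabla F(x_k)\|$. We work with the following \textbf{standard conditions}:
\begin{enumerate}[label=\normalfont S\arabic*.]
\item (Gradient Decrease): $F(x_{k+1})+\frac1{2\Lambda}g_k^2\le F(x_k)$ for all $k$.
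\item (Step Control): For some $a>0$ and all $k$, $a\|x_{k+1}-x_k\|\le g_{k+1}$.
\item (Confinement): $\|x\|\le R_0$ whenever $F(x)\le F(x_0)$.
\end{enumerate}
The sublevel set in S3 contains all iterates and a minimizer of $F$. Hence $g_k\le2\Lambda R_0$ for all $k$. Our first tool converts a covering of the near-critical values into an iteration count.

\begin{lemma}\label{lem:counting}
Assume S1--S3. Suppose that there are an integer $P$ and a constant $c>0$ such that, for every $\epsilon>0$, the set $\{F(x_k):g_k\le\epsilon\}$ is covered by $P$ intervals of length $c\epsilon^2/\Lambda$. Put $T\coloneqq\lceil8c\rceil P$. Then
\[
\min_{0\le k\le K}g_k\le2\Lambda R_0\,2^{-\lfloor K/T\rfloor}\quad\text{for all }K,
\qquad\sum_{k=0}^\infty g_k\le4\Lambda R_0T,
\]
and $\{x_k\}$ has finite length and converges to a critical point.
\end{lemma}

\begin{proof}
Consider the indices with $\epsilon/2<g_k\le\epsilon$. By S1, their objective values differ pairwise by more than $\epsilon^2/(8\Lambda)$. Each interval therefore contains at most $\lceil8c\rceil$ of these values, and there are at most $T$ such indices.

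Take $\epsilon=2\Lambda R_02^{-j}$ for $j=0,1,\dots$. Summing over $j$ bounds $\sum_kg_k$. Moreover, at most $jT$ indices satisfy $g_k>2\Lambda R_02^{-j}$. For $j=\lfloor K/T\rfloor$, one of the indices $0,\dots,K$ is not among them. The last assertion follows from S2.
\end{proof}

The hypothesis of Lemma~\ref{lem:counting} holds when the near-critical points can be packed in a way that does not deteriorate at small scales.

\begin{definition}[Regular objective]\label{def:regular}
Let $P\ge1$ be an integer and $0<\beta\le1$. A $\Lambda$-smooth function $F$ is \emph{$(P,\beta)$-regular} on an open set $X$ if the following hold:
\begin{enumerate}
\item For every $\epsilon>0$, any set of points of $X$ at which $\|\nabla F\|\le\epsilon$, and whose pairwise distances exceed $2\epsilon/\Lambda$, has at most $P$ elements.
\item For every critical point $x^*\in X$, there is a matrix $J$ such that, as $d\to0$,
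\[
\beta\|Jd\|-o(\|d\|)\le\|\nabla F(x^*+d)\|\le\|Jd\|+o(\|d\|).
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:generic}
Assume S1--S3, and let $F$ be $(P,\beta)$-regular on an open set $X\supset\{F\le F(x_0)\}$. Then the following hold:
\begin{enumerate}
\item $X$ contains at most $P$ critical points. Near each such point $x^*$, $\|x-x^*\|=\mathcal O(\|\nabla F(x)\|)$.
\item $\min_{0\le k\le K}g_k\le2\Lambda R_0\,2^{-\lfloor K/(64P)\rfloor}$ for all $K$.
\item $\{x_k\}$ converges to a critical point $x^*$, and $\|x_k-x^*\|=\mathcal O\bigl((1-\frac{\beta^2}{12P})^k\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on the number of critical points follows from Definition~\ref{def:regular}(i) for small $\epsilon$. Let $x^*\in X$ be critical and put $\mu\coloneqq\Lambda/(3P)$. We claim that
\begin{equation}\label{eq:J}
\|Jd\|\ge\mu\|d\|\quad\text{for all }d.
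\end{equation}
Otherwise, $\|Je\|<\mu$ for some unit vector $e$. At the $P+1$ points $x^*+jse$, $j=0,\dots,P$, the gradient norm is at most $Ps\|Je\|+o(s)$. For small $s>0$, this is less than $\epsilon\coloneqq\Lambda s/3$. These points are at least $s>2\epsilon/\Lambda$ apart, a contradiction. Now \eqref{eq:J} and Definition~\ref{def:regular}(ii) complete the proof of (i).

For (ii), fix $\epsilon$ and take a maximal set of points as in Definition~\ref{def:regular}(i). Every iterate with $g_k\le\epsilon$ is within $2\epsilon/\Lambda$ of one such point $x'$. By smoothness,
\[
|F(x_k)-F(x')|\le\epsilon\,\frac{2\epsilon}\Lambda+\frac\Lambda2\Bigl(\frac{2\epsilon}\Lambda\Bigr)^2=\frac{4\epsilon^2}\Lambda.
\]
Lemma~\ref{lem:counting} applies with $c=8$. It gives (ii) and convergence to a critical point $x^*\in X$.

For (iii), let $d$ be small. By \eqref{eq:J}, the error terms in Definition~\ref{def:regular}(ii) are $o(\|Jd\|)$, so
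\[
F(x^*+d)-F(x^*)\le\|d\|\int_0^1\|\nabla F(x^*+sd)\|\,ds
\le\Bigl(\frac12+o(1)\Bigr)\frac{\|Jd\|^2}\mu
\le\frac{\|\nabla F(x^*+d)\|^2}{\beta^2\mu}.
\]
Let $\Delta_k\coloneqq F(x_k)-F(x^*)\ge0$. By S1, $\Delta_{k+1}\le(1-\frac{\beta^2}{6P})\Delta_k$ for large $k$. Also $g_k^2\le2\Lambda\Delta_k$, and $\|x_k-x^*\|=\mathcal O(g_k)$ by (i). Taking square roots gives (iii).
\end{proof}

\subsection{Standard LPN-Proximal Gradient Descent}
From now on, $\fid$ is $L$-smooth and bounded below, and $0<\eta<1/L$. We set $\Lambda\coloneqq1/\alpha$ if $\fid$ is convex, and $\Lambda\coloneqq\max\{1/\alpha,2\}$ otherwise. We also set
\begin{equation}\label{eq:R0}
R_0\coloneqq\|x_0\|+\frac{2\ell}{1-\alpha}+\sqrt{\frac{2\alpha\eta}{1-\alpha}\bigl(\fid(x_0)-\inf\fid\bigr)}.
\end{equation}
Neither constant is affected by a shift. Finally, let $h\coloneqq\frac12\|\cdot\|^2-\eta\,\fid$, and let $u_k\coloneqq\nabla h(x_k)$ denote the input of the denoiser.

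\begin{lemma}\label{lem:standard}
The objective $F=\eta\,\fid+\varphi$ is $\Lambda$-smooth, and the iterates of \eqref{eq:pgd} satisfy S1--S3 with $a=1-\eta L$.
\end{lemma}

\begin{proof}
The function $h$ is $(1-\eta L)$-strongly convex and $2$-smooth. It is $1$-smooth when $\fid$ is convex. Hence $F=\Psi^*-h$ is $\Lambda$-smooth. By Lemma~\ref{lem:convex}, the iteration gives
\begin{equation}\label{eq:implicit}
\nabla\Psi^*(x_{k+1})=u_k=\nabla h(x_k).
\end{equation}

\emph{S1.} By \eqref{eq:cocoercive} and the strong convexity of $h$,
\begin{align}
\Psi^*(x_k)&\ge\Psi^*(x_{k+1})+\langle u_k,x_k-x_{k+1}\rangle+\frac\alpha2g_k^2,\label{eq:first}\\
h(x_{k+1})&\ge h(x_k)+\langle u_k,x_{k+1}-x_k\rangle+\frac{1-\eta L}2\|x_{k+1}-x_k\|^2.\label{eq:second}
\end{align}
Add these inequalities and use $\alpha\ge1/\Lambda$.

\emph{S2.} By \eqref{eq:implicit}, $\nabla F(x_{k+1})=\nabla h(x_k)-\nabla h(x_{k+1})$. Its norm is at least $(1-\eta L)\|x_{k+1}-x_k\|$.

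\emph{S3.} If $F(x)\le F(x_0)$, then Lemma~\ref{lem:structure} gives
\[
\frac{1-\alpha}2\|x\|^2-\ell\|x\|\le\frac{1-\alpha}2\|x_0\|^2+\ell\|x_0\|+\alpha\eta\bigl(\fid(x_0)-\inf\fid\bigr).
\]
Completing the square on both sides yields $\|x\|\le R_0$.
\end{proof}

Our first rate involves no perturbation. It adapts the valley-line argument of~\cite{Kurdyka,DK,BDLM}, treating the weights and the data as parameters of a single definable family.

\begin{proposition}[Uniform convergence of LPN-PGD]\label{prop:uniform}
Fix $n$, the depth and layer widths of the ICNN, a definable activation, and a definable family of data-fidelity terms. There is a constant $C$ such that, for all weights and biases, all $\alpha\in(0,1)$, every $\fid$ in the family and every $\eta$ as above, and every $x_0$,
\[
\sum_{k=0}^\infty\|\nabla F(x_k)\|\le C\Lambda R_0.
\]
Consequently, $\min_{0\le k\le K}\|\nabla F(x_k)\|\le C\Lambda R_0/(K+1)$ and $\sum_k\|x_{k+1}-x_k\|\le C\Lambda R_0/(1-\eta L)$.
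\end{proposition}

The quadratic polynomials in $n$ variables form a definable family. For least squares, $C$ therefore depends on the architecture alone.

\begin{proof}
Collect $\theta$, $\alpha$, $\eta$, and the parameters of $\fid$ in a vector $\xi$. The objective is definable jointly in $(\xi,x)$. Let $\Gamma$ be the set of $(\xi,r,x)$ such that $F$ is finite and differentiable on $\R^n$, and $x$ minimizes $\|\nabla F\|$ over $\{F=r\}$. This set is definable. Let $C_0$ and $\zeta$ be given by Lemma~\ref{lem:tame}(i).

For $r\in I\coloneqq[\min F,F(x_0)]$, the level set $\{F=r\}$ is nonempty and compact by S3. Thus $\zeta(r)$ is defined and $\|\zeta(r)\|\le R_0$. A curve with monotone coordinates is no longer than the $\ell^1$ distance between its endpoints. Therefore
\begin{equation}\label{eq:length}
\int_I\|\zeta'(r)\|\,dr\le2C_0\sqrt n\,R_0.
\end{equation}

Suppose that $g_k>0$, and let $I_k\coloneqq[F(x_k)-g_k^2/(2\Lambda),F(x_k)]$. On the segment from $x_k$ to $x_k-\nabla F(x_k)/\Lambda$, we have $\|\nabla F\|\le2g_k$. By the descent lemma, $F$ takes every value in $I_k$ on this segment. Hence $\|\nabla F(\zeta(r))\|\le2g_k$ for $r\in I_k$. Differentiating $F(\zeta(r))=r$ gives $\|\zeta'(r)\|\ge1/(2g_k)$ at all but finitely many $r\in I_k$, and so
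\[
\int_{I_k}\|\zeta'(r)\|\,dr\ge\frac{g_k}{4\Lambda}.
\]
By S1, the intervals $I_k\subset I$ have disjoint interiors. Summing and using \eqref{eq:length} proves the claim with $C=8C_0\sqrt n$. The length bound follows from S2.
\end{proof}

For ReLU networks, the uniform rate is linear, and $\fid$ need not be definable.

\begin{proposition}[Linear convergence for ReLU networks]\label{prop:relu}
Let $\fid$ be convex. Suppose that $\psi$ has $N$ ReLU neurons, and that the LPN is evaluated by backpropagation with $\mathrm{ReLU}'(0)\coloneqq0$. Put $T\coloneqq2^N\lceil4/(1-\alpha)\rceil$. For all weights and biases and every $x_0$, the following hold:
\begin{enumerate}
\item $\min_{1\le k\le K+1}\|\nabla F(x_k)\|\le(2R_0/\alpha)\,2^{-\lfloor K/T\rfloor}$ for all $K$.
\item $\{x_k\}$ converges to a critical point $x^*$, and $\|x_k-x^*\|=\mathcal O(\alpha^k)$.
\end{enumerate}
\end{proposition}

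\begin{proof}
Write $x_{k+1}=\alpha u_k+p_k$ with $p_k\in\partial\psi(u_k)$. The vector $p_k$ is determined by the set of neurons with positive preactivation, so it takes at most $2^N$ values. By the Fenchel--Young equality and \eqref{eq:implicit},
\[
\Psi^*(x_{k+1})=\frac1{2\alpha}\|x_{k+1}-p_k\|^2+\psi^*(p_k),\qquad\nabla\Psi^*(x_{k+1})=\frac{x_{k+1}-p_k}\alpha.
\]
Thus $F$ has the same value and gradient at $x_{k+1}$ as $F^{p_k}$, where
\[
F^p(x)\coloneqq\eta\,\fid(x)+\frac1{2\alpha}\|x-p\|^2-\frac12\|x\|^2+\psi^*(p).
\]
This function is $\frac{1-\alpha}\alpha$-strongly convex, so $0\le F(x_{k+1})-\min F^{p_k}\le\frac\alpha{2(1-\alpha)}g_{k+1}^2$. Lemma~\ref{lem:counting} applies to $\{x_k\}_{k\ge1}$ with $P=2^N$ and $c=1/(2(1-\alpha))$. It gives (i) and convergence.

Then $p_k=x_{k+1}-\alpha u_k$ converges within a finite set, so it eventually equals some $p$. From that index on, the iteration is $x\mapsto\alpha\nabla h(x)+p$, which is an $\alpha$-contraction.
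\end{proof}

\subsection{Random Bias Shifts}
We now prove the main result. It allows every activation in Definition~\ref{def:lpn} and any choice of subgradients.

\begin{proposition}[Linear convergence of LPN-PGD]\label{prop:main}
Let $\fid$ be convex, let $\rho>0$ and $0<\delta<1$, and put
\[
\kappa\coloneqq\frac{12}{1-\alpha}+\frac{6\ell}{\alpha(1-\alpha)^2\rho},\qquad P\coloneqq\Bigl\lfloor\frac{\kappa^n}\delta\Bigr\rfloor.
\]
Shift an arbitrary LPN by a vector $t$ drawn uniformly from $B(0,\rho)$. With probability at least $1-\delta$, the objective $F_t$ is $(P,1-\alpha)$-regular on $\R^n$. In that event, the following hold for the iterates of \eqref{eq:pgd} from every initial point:
\begin{enumerate}
\item $F_t$ has at most $P$ critical points.
\item $\min_{0\le k\le K}\|\nabla F_t(x_k)\|\le(2R_0/\alpha)\,2^{-\lfloor K/(64P)\rfloor}$ for all $K$.
\item $\{x_k\}$ converges to a critical point $x^*$ of $F_t$, and $\|x_k-x^*\|=\mathcal O\bigl((1-\frac{(1-\alpha)^2}{12P})^k\bigr)$.
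\end{enumerate}
In particular, for almost every $t\in\R^n$, these conclusions hold with some finite $P$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:standard} and Proposition~\ref{prop:generic}, it suffices to prove regularity. The final assertion then follows by letting $\delta\to0$ and $\rho\to\infty$ along sequences.

\emph{A map that records criticality.} Let $Q\coloneqq(1-\alpha)I+\alpha\eta\nabla\fid$. This is the gradient of a $(1-\alpha)$-strongly convex function, so $Q$ is a bijection and $Q^{-1}$ is $1/(1-\alpha)$-Lipschitz. Also, $Q$ is $1$-Lipschitz. By Lemma~\ref{lem:structure},
\[
\alpha\nabla F_t(x)=Q(x)-\nabla E(x+\alpha t).
\]
Define the Lipschitz map
\begin{equation}\label{eq:tau}
\tau(z)\coloneqq\frac1\alpha\Bigl(z-Q^{-1}\bigl(\nabla E(z)\bigr)\Bigr),
\end{equation}
which does not depend on $t$. For $z=x+\alpha t$, we have $\alpha(\tau(z)-t)=x-Q^{-1}(\nabla E(z))$. The Lipschitz bounds on $Q^{-1}$ and $Q$ therefore give
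\begin{equation}\label{eq:comparison}
(1-\alpha)\|\tau(x+\alpha t)-t\|\le\|\nabla F_t(x)\|\le\|\tau(x+\alpha t)-t\|.
\end{equation}
Thus $x$ is critical for $F_t$ exactly when $\tau(x+\alpha t)=t$. By Lemma~\ref{lem:measure}(ii), for almost every $t$, the map $\tau$ is differentiable at all such points. Then \eqref{eq:comparison} gives Definition~\ref{def:regular}(ii), with $\beta=1-\alpha$ and $J$ the derivative of $\tau$.

\emph{A volume bound at all scales.} Let $\nu(Z)\coloneqq\vol\tau^{-1}(Z)$ for Borel sets $Z$, and let $R\coloneqq\ell/(1-\alpha)$. Since $\|\nabla E\|\le\ell$, we have $\|z-\alpha\tau(z)-Q^{-1}(0)\|\le R$ for all $z$. Hence
\begin{equation}\label{eq:crude}
\nu(B(t,s))\le\omega_n(\alpha s+R)^n\quad\text{for all }t\in\R^n,\ s>0.
\end{equation}
Let $\nu_0$ be the restriction of $\nu$ to $B(0,2\rho)$, and put $\lambda\coloneqq3^n(2\alpha+R/\rho)^n/\delta$. By Lemma~\ref{lem:measure}(i) and \eqref{eq:crude},
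\[
\vol\{\mathcal M\nu_0>\lambda\}\le\frac{3^n\omega_n(2\alpha\rho+R)^n}\lambda=\delta\,\omega_n\rho^n.
\]
So $\mathcal M\nu_0(t)\le\lambda$ with probability at least $1-\delta$. For such $t\in B(0,\rho)$,
\begin{equation}\label{eq:allscales}
\nu(B(t,s))\le\lambda\,\omega_ns^n\quad\text{for all }s>0.
\end{equation}
Indeed, if $s\le\rho$, then $B(t,s)\subset B(0,2\rho)$, where $\nu$ and $\nu_0$ agree. If $s>\rho$, then \eqref{eq:allscales} follows from \eqref{eq:crude}.

\emph{From volume to packing.} Fix such a $t$ and $\epsilon>0$. Consider $j$ points at which $\|\nabla F_t\|\le\epsilon$, with pairwise distances greater than $2\epsilon/\Lambda=2\alpha\epsilon$. The open balls of radius $\alpha\epsilon$ around them are disjoint, and $\|\nabla F_t\|<2\epsilon$ on each. By \eqref{eq:comparison}, $\tau$ maps their translates by $\alpha t$ into $B(t,2\epsilon/(1-\alpha))$. Now \eqref{eq:allscales} gives
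\[
j\,(\alpha\epsilon)^n\le\lambda\Bigl(\frac{2\epsilon}{1-\alpha}\Bigr)^n,
\qquad\text{that is,}\qquad
j\le\frac1\delta\Bigl(\frac{6(2\alpha+R/\rho)}{\alpha(1-\alpha)}\Bigr)^n=\frac{\kappa^n}\delta.
\]
This is Definition~\ref{def:regular}(i).
\end{proof}

\begin{remark}[Denoiser averaging]
The proof uses only that $\psi$ is convex and $\ell$-Lipschitz. It therefore also covers the averaged denoisers $(1-\lambda)I+\lambda\lpn$ of~\cite[Proposition 4.5]{PP}, with $\alpha$ and $\ell$ replaced by $1-\lambda(1-\alpha)$ and $\lambda\ell$.
\end{remark}

The randomness can also be placed in the data. Convexity of $\fid$ is then unnecessary.

\begin{corollary}[Perturbation of the data]\label{cor:tilt}
Fix any LPN and any $R,\rho>0$ and $0<\delta<1$. Let $t$ be uniform on $B(0,\rho)$. With probability at least $1-\delta$, the function $F-\langle t,\cdot\rangle$ is $(P,1)$-regular on $B(0,R)$, where $P\coloneqq\lceil(12\Lambda R/\rho)^n/\delta\rceil$. In that event, Proposition~\ref{prop:generic} applies to this function and to the iteration
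\[
x_{k+1}=\lpn(x_k-\eta\nabla\fid(x_k)+t),
\]
with $R$ in place of $R_0$, for every $x_0$ such that $R_0+2\alpha\rho/(1-\alpha)<R$.

In particular, let $\fid(x)=\frac12\|Ax-y\|^2$ with $A$ injective. Then, for every LPN and almost every $y$, \eqref{eq:pgd} converges linearly from every initial point.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:measure}(ii), applied to $\nabla F$, gives Definition~\ref{def:regular}(ii) with $\beta=1$ for almost every $t$. Let $\nu(Z)\coloneqq\vol\{x\in B(0,2R):\nabla F(x)\in Z\}$. With probability at least $1-\delta$, we have $\mathcal M\nu(t)\le(6R/\rho)^n/\delta$. Consider $j\ge2$ points as in Definition~\ref{def:regular}(i). Then $\epsilon/\Lambda<R$, so the disjoint balls of radius $\epsilon/\Lambda$ around them lie in $B(0,2R)$. On these balls, $\nabla F\in B(t,2\epsilon)$. Comparing volumes gives $j\le(2\Lambda)^n\mathcal M\nu(t)\le P$.

The proof of Lemma~\ref{lem:standard} applies with $h+\langle t,\cdot\rangle$ in place of $h$, and with $\ell+\alpha\rho$ in place of $\ell$. This gives S1--S3.

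For the last assertion, let $F$ be the objective for $y=0$. Up to a constant, the objective for general $y$ is $F-\langle t,\cdot\rangle$ with $t=\eta A^Ty$. Taking countably many values of $R$, $\rho$, and $\delta$ shows that the exceptional $t$ form a null set. Its preimage under the surjective linear map $\eta A^T$ is null.
\end{proof}

We next identify the limit. The iteration map may be discontinuous, so the results of~\cite{Lee,DD} do not apply. By \eqref{eq:implicit}, however, its \emph{inverse} is Lipschitz, and we can run the classical cone argument for stable manifolds backwards.

\begin{proposition}[Convergence to local minimizers]\label{prop:minimizers}
Let $\fid$ be convex and $C^2$, and let the activation be $C^2$ or definable. For almost every shift $t$ and almost every $x_0$, \eqref{eq:pgd} converges linearly to a point $x^*$ with $\nabla F_t(x^*)=0$ and $\nabla^2F_t(x^*)\succ0$.
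\end{proposition}

\begin{proof}
The function $E=\frac12\|\cdot\|^2-\alpha\Psi^*$ is $C^2$ outside a closed null set $Z$. This follows from the inverse function theorem if $\sigma$ is $C^2$, and from Lemma~\ref{lem:tame}(ii) if $\sigma$ is definable. Take $t$ outside the null set $\tau(Z)$ and such that $F_t$ is regular. Then $F_t$ has finitely many critical points and is $C^2$ near each of them. By Proposition~\ref{prop:generic}(i), its Hessian there is invertible. It remains to show that a critical point $x^*$ whose Hessian has a negative eigenvalue attracts only a null set.

Let $S\coloneqq(\nabla h)^{-1}\circ\nabla\Psi_t^*$. This map is Lipschitz, and every trajectory satisfies $x_k=S(x_{k+1})$. It is $C^1$ near $x^*$. With $\Sigma\coloneqq\nabla^2h(x^*)\succ0$, its derivative at $x^*$ is
\[
J=\Sigma^{-1}\nabla^2\Psi_t^*(x^*)=I+\Sigma^{-1}\nabla^2F_t(x^*).
\]
The matrix $J$ is self-adjoint for the inner product $\langle\Sigma\,\cdot,\cdot\rangle$, whose norm we denote by $|\cdot|$. For some $\varepsilon>0$, its eigenvalues lie in $[0,1-2\varepsilon]\cup[1+2\varepsilon,\infty)$. Let $\R^n=V_-\oplus V_+$ be the corresponding orthogonal splitting. By assumption, $V_-\ne\{0\}$. Choose a ball $U$ around $x^*$ on which $S-J$ is $\varepsilon$-Lipschitz for $|\cdot|$.

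Let $W$ be the set of starting points of trajectories that remain in $U$ and converge to $x^*$. For two such trajectories, let $d_k^-$ and $d_k^+$ be the norms of the components of $x_k-x_k'$ in $V_-$ and $V_+$. Then
\begin{align*}
d_k^-&\le(1-2\varepsilon)d_{k+1}^-+\varepsilon(d_{k+1}^-+d_{k+1}^+),\\
d_k^+&\ge(1+2\varepsilon)d_{k+1}^+-\varepsilon(d_{k+1}^-+d_{k+1}^+).
\end{align*}
Subtracting shows that $d_k^--d_k^+$ is nondecreasing. It tends to zero, so $d_0^-\le d_0^+$. Thus $W$ is a Lipschitz graph over a subset of the proper subspace $V_+$, and is null. Every trajectory that converges to $x^*$ starts in $\bigcup_{k\ge0}S^k(W)$, which is null by Lemma~\ref{lem:measure}(ii).
\end{proof}

\subsection{Regularizer Scaling via Inexact PGD}
To minimize $\eta\,\fid+\gamma\varphi$ with $0<\gamma\le1$, Algorithm 4.2 of~\cite{PP} finds an approximate solution $w_{k+1}$ of an auxiliary problem and then applies the LPN. Its iterates and inner residuals are
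\begin{equation}\label{eq:scaled}
x_{k+1}=\lpn(w_{k+1}),\qquad e_k\coloneqq\gamma w_{k+1}+(1-\gamma)x_{k+1}-u_k.
\end{equation}
Convergence is proved in~\cite[Proposition 4.7]{PP} under a KL assumption, when $\|e_k\|=\mathcal O(k^{-p})$ with $p>3/2$. After a shift, neither condition is needed.

\begin{proposition}[Convergence of inexact scaled LPN-PGD]\label{prop:scaled}
Let $\fid$ be convex and $0<\gamma\le1$. For almost every shift $t$, every sequence satisfying \eqref{eq:scaled} for the shifted LPN has the following properties:
\begin{enumerate}
\item If $e_k\to0$, then $x_k$ converges to a critical point $x^*$ of $\eta\,\fid+\gamma\varphi_t$.
\item If $\|e_k\|=\mathcal O(k^{-p})$ for some $p>0$, then $\|x_k-x^*\|=\mathcal O(k^{-p})$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, $F\coloneqq\eta\,\fid+\gamma\varphi_t$. This function is smooth and coercive. Define $Q$ and $\tau$ as in \eqref{eq:tau}, with $\eta/\gamma$ in place of $\eta$. Since $Q$ is still bi-Lipschitz, $\|\nabla F(x)\|$ and $\|\tau(x+\alpha t)-t\|$ are comparable up to constant factors. The map $z\mapsto\tau(z)-z/\alpha$ is bounded. For almost every $t$, the derivative of $\tau$ exists and is invertible at each point of the compact set $\tau^{-1}(t)$. Hence the critical set $\mathcal C$ of $F$ is finite, and $\dist(x,\mathcal C)\le C_1\|\nabla F(x)\|$ on all of $\R^n$ for some $C_1$. With $\mathcal V\coloneqq F(\mathcal C)$, smoothness gives
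\begin{equation}\label{eq:values}
\dist(F(x),\mathcal V)\le C_2\|\nabla F(x)\|^2.
\end{equation}

Write $F=G-h$, where $G\coloneqq\gamma\Psi_t^*+\frac{1-\gamma}2\|\cdot\|^2$ is convex and $1/\alpha$-smooth. By \eqref{eq:scaled}, $\nabla G(x_{k+1})=u_k+e_k$. Let $s_k\coloneqq\|x_{k+1}-x_k\|$. Adding \eqref{eq:cocoercive} and \eqref{eq:second}, and then using Young's inequality, we obtain
\begin{equation}\label{eq:inexact}
\begin{aligned}
F(x_k)-F(x_{k+1})&\ge\frac\alpha2\|\nabla F(x_k)-e_k\|^2+\frac{1-\eta L}2s_k^2-\|e_k\|s_k\\
&\ge c_1(g_k^2+s_k^2)-C_3\|e_k\|^2
\end{aligned}
\end{equation}
for some $c_1,C_3>0$. By \eqref{eq:values}, there is $c_2\in(0,1)$ such that
\begin{equation}\label{eq:recursion}
F(x_{k+1})\le F(x_k)-c_2\dist(F(x_k),\mathcal V)+C_3\|e_k\|^2.
\end{equation}

(i) The function $v\mapsto v-c_2\dist(v,\mathcal V)$ is increasing. Thus, for each $v\notin\mathcal V$ and all large $k$, $F(x_k)\le v$ implies $F(x_{k+1})\le v$. It follows that $F(x_k)$ has a limit $v^*\in(-\infty,\infty]$. If $v^*\notin\mathcal V$, then by \eqref{eq:recursion} the objective eventually decreases by a fixed amount at each step, which is impossible. So $v^*\in\mathcal V$, and \eqref{eq:inexact} gives $g_k\to0$ and $s_k\to0$. The iterates approach the finite set $\mathcal C$ with vanishing steps, and hence converge.

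(ii) Let $\Delta_k\coloneqq F(x_k)-v^*$. For large $k$, \eqref{eq:recursion} gives $\Delta_{k+1}\le\Delta_k-c_2|\Delta_k|+C_4k^{-2p}$. In particular, $\Delta_{k+1}\le(1-c_2)\Delta_k+C_4k^{-2p}$, so $\Delta_k\le C_5k^{-2p}$. If $\Delta_k<-(C_4/c_2)k^{-2p}$ for some large $k$, then by induction the sequence decreases from that index on, which contradicts $\Delta_k\to0$. Hence $|\Delta_k|=\mathcal O(k^{-2p})$. By \eqref{eq:inexact}, $g_k=\mathcal O(k^{-p})$, and the bound on $\dist(x_k,\mathcal C)$ completes the proof.
\end{proof}

\section{Examples}\label{section:examples}
In this section, we show that the preceding results are sharp in several respects. For $d>0$, define $q_d$ by $q_d(0)=0$ and $q_d'(s)=\min\{\max\{s,0\},d\}$. The Huberized ReLU used in the experiments of~\cite{PP} is a positive multiple of one such function, and all the $q_d$ are rescalings of one another. Up to an additive constant, any nonnegative combination of functions $x\mapsto q_d(\langle w,x\rangle+b)$ is therefore a two-layer ICNN with this activation. One only needs to give the output neuron a bias large enough to keep it in its affine range. We take $\eta=1$ throughout.

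\subsection{Sharpness of the Linear Rate}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $n\ge1$ and $M\ge2$ be integers, and let $0<\alpha<1$, $\rho>0$, and $0<\delta\le17^{-n}$. Take $\fid=0$. There is a two-layer LPN with $\ell=(1-\alpha)M\rho$ that has the following property. If it is shifted by a uniform $t\in B(0,\rho)$, then with probability at least $\delta$ some trajectory of \eqref{eq:pgd} satisfies
\[
\|x_k-x^*\|=\Bigl(1-(1-\alpha)\,\delta\,(17/M)^n\Bigr)^k\|x_0-x^*\|\ne0\quad\text{for all }k.
\]
\end{proposition}

For this value of $\ell$, we have $\kappa\le12M/(\alpha(1-\alpha))$. The ratios in Propositions~\ref{prop:main}(iii) and~\ref{prop:lower} thus both have the form $1-c\,\delta(c'\rho/\ell)^n$, with constants $c,c'$ that depend only on $\alpha$.

\begin{proof}
We build a grid of $M^{n-1}$ shallow valleys, each of which contains a critical point for a different set of shifts. Put
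\[
\mu\coloneqq\delta(17/M)^n\le M^{-n},\qquad r\coloneqq\frac\rho{4\sqrt n},\qquad w\coloneqq(M^{-1},\dots,M^{-(n-1)},1).
\]
Let $\chi(s)\coloneqq3\sum_{j=1}^{M-1}q_r(s-(3j-1)r)$. Then $\chi'=3jr$ on $[3jr,(3j+2)r]$ for $0\le j<M$. Define
\[
\psi(v)\coloneqq(1-\alpha)\Bigl[\sum_{i<n}\chi(v_i)+\frac{1-\mu}{\|w\|^2}\,q_{Mr}(\langle w,v\rangle)\Bigr].
\]
Since $\|w\|\ge1$, we have $\|\nabla\psi\|\le(1-\alpha)(3\sqrt n+1)Mr\le(1-\alpha)M\rho$.

For $c\in\{0,3r,\dots,3(M-1)r\}^{n-1}\times\{0\}$, define
\begin{align*}
U_c&\coloneqq\{v:0<v_i-c_i<2r\text{ for }i<n,\ \ 0<\langle w,v\rangle<Mr\},\\
T_c&\coloneqq\{t:0<t_i<r\text{ for }i<n,\ \ 0<\langle w,t+c\rangle<\mu Mr\}.
\end{align*}
In the variable $v=x+t$, the shifted iteration is $v\mapsto\alpha v+(1-\alpha)t+\nabla\psi(v)$. On $U_c$, it is the affine map
\[
v\mapsto\alpha v+(1-\alpha)\Bigl(t+c+\frac{1-\mu}{\|w\|^2}\langle w,v\rangle w\Bigr).
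\]
Let $t\in T_c$, and put $s\coloneqq\langle w,t+c\rangle/\mu\in(0,Mr)$ and $v^*\coloneqq t+c+(1-\mu)sw/\|w\|^2$. Then $\langle w,v^*\rangle=s$, and $0<v_i^*-c_i<r+s/M<2r$ for $i<n$. So $v^*$ is a fixed point in the open set $U_c$. The vector $w$ is an eigenvector of the linear part, with eigenvalue $1-(1-\alpha)\mu$. A trajectory that starts at $v^*$ plus a small nonzero multiple of $w$ therefore has the stated ratio.

It remains to measure $\bigcup_cT_c$. The numbers $\langle w,c\rangle$ are $M^{n-1}$ distinct multiples of $3rM^{-(n-1)}$ in $[0,3r)$. Since $\mu Mr\le rM^{-(n-1)}$, the sets $T_c$ are disjoint. Each has volume $\mu Mr^n$. For $t\in T_c$, we have $-4r<t_n<r$, so $\|t\|^2<(n+15)r^2\le\rho^2$. Using $\omega_n\le(2\pi e/n)^{n/2}$, the probability of the union is
\[
\frac{\mu(Mr)^n}{\omega_n\rho^n}\ge\mu\Bigl(\frac M{4\sqrt{2\pi e}}\Bigr)^n\ge\mu\Bigl(\frac M{17}\Bigr)^n=\delta.\qedhere
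\]
\end{proof}

\subsection{Behavior Without a Shift}

\paragraph{The uniform rate $1/K$ is optimal}
Let $n=1$, $\fid=0$, $x_0=0$, and $\psi(x)=(1-\alpha)q_2(x+1/K)$. Then $R_0=4$ for every $K\ge1$. On $[-1/K,1]$, the LPN is the translation $x\mapsto x+(1-\alpha)/K$. Since $F'(\lpn(x))=x-\lpn(x)$, we get $|F'(x_k)|=(1-\alpha)/K$ for $0\le k\le K$. This matches Proposition~\ref{prop:uniform}.

\paragraph{The limit can be approached slowly and fail to be a minimizer}
Let $n=1$, $\fid=0$, and $\psi(x)=\log(1+e^{wx+b})$, where
\[
w\coloneqq4\sqrt{(1-\alpha)/3},\qquad x^*\coloneqq\frac w{4(1-\alpha)},\qquad b\coloneqq-wx^*-\log3.
\]
Then $\lpn(x)=x+c(x-x^*)^2+\mathcal O(|x-x^*|^3)$ with $c=3w^3/64>0$. Every initial point slightly to the left of $x^*$ gives $x^*-x_k\sim1/(ck)$. Moreover, $F'<0$ on a punctured neighborhood of $x^*$, so $x^*$ is not a local minimizer.

\paragraph{Convergence can fail without the KL property}
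We adapt the classical spiral example discussed in~\cite{AMA}. Let $n=2$. For $\|x\|>1$, let $\vartheta$ be the polar angle of $x$, let $s\coloneqq1/(\|x\|-1)$, and put
\[
U(x)\coloneqq\varepsilon\exp\bigl(-s+2\sin(s-\vartheta)\bigr).
\]
Put $U\coloneqq0$ on the closed unit disc. Then $U$ is $C^\infty$, and it is $\frac14$-smooth for small $\varepsilon>0$. Hence $\fid\coloneqq\frac14\|\cdot\|^2+\frac12U$ is convex and $\frac58$-smooth. The ICNN $\psi(u)=(2-\alpha)\sum_{i=1}^2(q_1(u_i)+q_1(-u_i))$ gives $\lpn(u)=2u$ on $[-1,1]^2$. Thus \eqref{eq:pgd} coincides with $x_{k+1}=x_k-\nabla U(x_k)$ as long as the latter stays in $B(0,2)$.

Start where $0<U(x_0)<\varepsilon e^{-3}$. The function $U$ is nonincreasing along the polygonal path through the iterates. Since $U\ge0$ is $\frac14$-smooth, $\|\nabla U\|^2\le U/2$, and so
\[
U(x_{k+1})\ge U(x_k)-\tfrac98\|\nabla U(x_k)\|^2\ge\tfrac7{16}U(x_k)>0.
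\]
The path therefore stays in the annulus $1<\|x\|<2$. There, $U$ has no critical points, because $(\partial_s+\partial_\vartheta)U=-U$.

If the iterates converged, their limit would lie on the unit circle. Along the path, a continuous determination of $\vartheta$ would converge, and $s$ would tend to infinity. As $s-\vartheta$ passes from $2\pi j-\pi/2$ to $2\pi j+\pi/2$, the value of $\log U$ would then increase by $4-\pi+o(1)$ as $j\to\infty$, a contradiction. Thus the unshifted iteration does not converge, although almost every shifted one converges linearly by Proposition~\ref{prop:main}.

\section{Conclusion and Future Work}
We showed that the LPN architecture controls the speed of Plug-and-Play proximal gradient descent. With a definable activation and least-squares data fidelity, the rate $\mathcal O(1/K)$ is uniform over the weights and the data. With a convex data-fidelity term, one random shift of the biases replaces the KL assumption and makes the rate linear, for networks of any size and any activation.

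Our constants are far too large to predict iteration counts at the resolution of a medical image. Proposition~\ref{prop:lower} shows that the exponential dependence on $n$ is unavoidable when the initial point may depend on the shift. We have not determined the best bound for an initial point fixed in advance. We also leave open the size of the constant in Proposition~\ref{prop:uniform}, and whether Proposition~\ref{prop:minimizers} holds for activations that are neither $C^2$ nor definable.

\end{document}
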